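# When Do Shocks Average Out under Rank-Dependent Peer Effects?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops limit theory for rank-dependent peer effects in one large network with bounded degrees, bounded covariates, and independent normal or smoothly transformed normal shocks. With nonnegative effects, expected influence determines the variance of the aggregate outcome up to a subpolynomial factor. A central limit theorem holds when expected influence decays geometrically in path length. In a class of random networks that allows homophily and clustering, this condition follows from the usual contraction condition alone. On regular undirected networks of degree $D\ge3$, exactly three weighted averages of ranked peer outcomes guarantee the root-$n$ rate for every network, every bounded covariate profile, and every total effect below one: the mean, the minimum, and the maximum. For the median, the guarantee breaks down at a peer effect of $1/\sqrt{D-1}$.

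## 1 Introduction

People often respond to particular friends, such as the weakest, the strongest, or the typical one. Herstad, Houndetoungan, and Shin (2026), henceforth HHS, model this by letting a friend's effect depend on that friend's outcome rank. They find that the median friend matters most for many adolescent outcomes. Their inference lets the number of independent networks grow. Many datasets, however, contain one large network. Do individual shocks then average out at the usual rate? The answer determines both whether normal approximations are justified and whether a few individuals can move a whole population.

In the linear-in-means model (Manski, 1993), the answer can be read off a fixed vector of centralities. With rank-dependent effects, who influences whom is an equilibrium outcome. General limit theorems for networks avoid this difficulty by weighing the decay of dependence against the growth of neighborhoods. With total peer effect $\bar\beta$ and $D$ friends per person, shocks decay like $\bar\beta^t$ over $t$ links, while neighborhoods can grow like $(D-1)^t$. This comparison requires at least $\bar\beta(D-1)<1$. By contrast, HHS estimate a median effect of 0.72 for grades, among students who name up to ten friends.

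The primary contribution of this paper is to replace that worst-case comparison with a condition on *expected* influence. Throughout, degrees and covariates are bounded, and shocks are independent, smooth transformations of normal variables. I show that realized influence cannot be much more concentrated than its expectation, on any network and for any $\bar\beta<1$. With nonnegative effects, this determines the variance of the aggregate outcome up to a factor $n^{o(1)}$ (Theorem 1). It also gives a central limit theorem when expected influence decays geometrically (Theorem 2). For a class of random networks with homophily and clustering, I show that this decay holds for every $\bar\beta<1$ (Theorem 3).

The second contribution is a classification of the peer norms that need no such restriction on the network. Consider regular undirected networks of degree at least three, and norms that are weighted averages of ranked peer outcomes. The mean, the minimum, and the maximum always give the root-$n$ rate. Under every other norm, if the total effect is close enough to one, there are networks and bounded covariates for which the average outcome has variance at least $n^{-\epsilon}$ (Theorem 5). Thus the guarantee covers the linear-in-means model and the extreme-value model of Tao and Lee (2014), and none of the other norms that HHS make available. For the median, I find the exact threshold and the worst-case exponent (Theorem 4).

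Limit theory for a single network has been developed for linear models (Lee, 2004) and under weak dependence (Jenish and Prucha, 2012; Kojevnikov, Marmer, and Song, 2021; Leung, 2022). Amini and Wu (2026) obtain local weak limits for nonlinear network equilibria. The closest paper is Wang, Huang, Lan, and Tsai (2026), who prove asymptotic normality of a GMM estimator in a correctly specified quantile model. They control propagation by a supremum over all stochastic matrices supported on the network, whereas I use the matrices that arise in equilibrium. Theorem 1 is a nonlinear counterpart of the volatility formula of Acemoglu, Carvalho, Ozdaglar, and Tahbaz-Salehi (2012). Related questions arise for the wisdom of crowds (Golub and Jackson, 2010; Cerreia-Vioglio, Corrao, and Lanzani, 2024).

Section 2 sets out the model, Section 3 presents the results, and Section 4 concludes. The proofs are in the Appendix.

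## 2 Model

There is one network with individuals $i=1,\dots,n$. Individual $i$ has a set of friends $N_i$, with $i\notin N_i$ and $d_i=|N_i|$. Links may be directed. Let $\tilde y_{i,k}$ be the $k$-th lowest outcome in $N_i$. The model of HHS is

$$
y_i=\Phi_i(y)+\alpha_i,\qquad \Phi_i(y)=\sum_{k=1}^{d_i}\beta_{k,d_i}\tilde y_{i,k}, \tag{1}
$$

where the type $\alpha_i=x_i^\top\gamma+\bar x_i^\top\delta+\varepsilon_i$ collects own covariates, contextual effects, and a shock. Unless stated otherwise, probabilities are conditional on the network and the covariates.

**Assumption 1** (Contraction). There is $\bar\beta\in(0,1)$ such that $\sum_{k=1}^d|\beta_{k,d}|\le\bar\beta$ for every $d$.

Order statistics are 1-Lipschitz in the supremum norm, so

$$
|\Phi_i(y)-\Phi_i(y')|\le\bar\beta\max_{j\in N_i}|y_j-y_j'|. \tag{2}
$$

Hence (1) has a unique solution (HHS, Proposition 1).

**Assumption 2** (Degrees and Types). There are constants $D\ge2$ and $L\ge1$ such that:

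**a.** Each individual names at most $D$ friends and is named by at most $D$ others.

**b.** $\alpha_i=\psi_i(e_i)$, where $e_1,\dots,e_n$ are independent standard normal, and each $\psi_i$ is continuously differentiable with $|\psi_i(0)|\le L$ and $1/L\le\psi_i'\le L$.

Part b covers a bounded covariate index plus heteroskedastic normal errors. It also allows skewed or multimodal errors. It excludes discrete and heavy-tailed ones.

Distances in the network ignore the direction of links, $\|\cdot\|$ is the Euclidean norm, and $\bar y=n^{-1}\sum_iy_i$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the constants in the assumptions in force, and never on $n$ or the network.

### 2.1 Influence

Let $B(y)$ be the matrix whose $(i,j)$ entry is $\beta_{k,d_i}$ if $j$ is the $k$-th lowest friend of $i$, and zero if $j\notin N_i$. Ties, which have probability zero, are broken by index. The derivative of $y$ with respect to $\alpha$ is $(I-B(y))^{-1}$ almost everywhere. With absolute values taken entry by entry, define

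$$
v^{(t)}=\big(|B(y)|^t\big)^\top\mathbf 1,\qquad v=\sum_{t\ge0}v^{(t)}.
$$

When the coefficients are nonnegative, $v_j$ is the marginal effect of $j$'s type on the total outcome. The term $v_j^{(t)}$ is the part of this influence that passes along $t$ links.

Assumption 1 gives $\sum_jv_j^{(t)}\le n\bar\beta^t$. It does not restrict how this total is divided among individuals.

## 3 Aggregation and Inference

### 3.1 Expected Influence and the Central Limit Theorem

The main tool compares realized with expected influence.

**Proposition 1.** *Under Assumptions 1 and 2, for every $t\ge0$,*

$$
\big(\mathbb E\|v^{(t)}\|^2\big)^{1/2}\le e^{C\sqrt t\log(t+2)}\max_{0\le u\le t}\bar\beta^{\,t-u}\,\|\mathbb Ev^{(u)}\|.
$$

*Proof.* See Appendix A.2.

The loss is subexponential in $t$, so any $\bar\beta<1$ absorbs it. The proof rests on the fact that distant shocks can change a ranking only at a near tie. Along a path of length $t$, all but $O(\sqrt t)$ rankings are settled by the shocks within distance $\sqrt t$. Two paths are therefore nearly independent until they come close to each other.

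**Theorem 1.** *Under Assumptions 1 and 2, for $n\ge3$,*

$$
\operatorname{Var}\Big(\sum_iy_i\Big)\le e^{C\sqrt{\log n}\,\log\log n}\,\|\mathbb Ev\|^2 .
$$

*If all coefficients are nonnegative, then also $\operatorname{Var}(\sum_iy_i)\ge L^{-2}\|\mathbb Ev\|^2$.*

*Proof.* See Appendix A.3.

With nonnegative effects, the root-$n$ rate thus requires $\|\sum_t\mathbb Ev^{(t)}\|=O(\sqrt n)$. The geometric version of this requirement turns out to be sufficient for a central limit theorem.

**Assumption 3** (Diffuse Influence). There are $K<\infty$ and $\lambda<1$ such that $\|\mathbb Ev^{(t)}\|\le K\lambda^t\sqrt n$ for all $t\ge0$.

Consider statistics of the form

$$
S=\sum_{i=1}^ng_i,\qquad g_i=g_i(y_i,\tilde y_{i,1},\dots,\tilde y_{i,d_i}),
$$

where $\|\nabla g_i(0)\|\le L$ and $\nabla g_i$ is $L$-Lipschitz. These include linear and quadratic moments of own and ranked peer outcomes.

**Theorem 2.** *Suppose that Assumptions 1–3 hold.*

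**a.** *For every $T\ge0$, $\sum_{i,j:\operatorname{dist}(i,j)\ge T}|\operatorname{Cov}(g_i,g_j)|\le Cne^{-cT}$. In particular, $\operatorname{Var}(S)\le Cn$.*

**b.** *If $\operatorname{Var}(S)\ge n/L$, the Wasserstein distance between $(S-\mathbb ES)/\sqrt{\operatorname{Var}(S)}$ and $N(0,1)$ is at most $Cn^{-c}$.*

*Proof.* See Appendix A.4.

The theorem matters most when the working model may be misspecified, as with the quantile specifications that HHS compare. The residual then contains equilibrium outcomes, so the moment is no longer a sum of independent errors. Let $z_i$ be uniformly bounded, nonrandom instruments of fixed dimension. Let the regressors $\mathbf r_i$ be affine functions of $i$'s ranked peer outcomes, with uniformly bounded, nonrandom coefficients. Write $M_n=n^{-1}\sum_iz_i(y_i,\mathbf r_i^\top)$.

**Corollary 1.** *Let Assumptions 1–3 hold with common constants as $n\to\infty$. Suppose that $\mathbb EM_n$ and the covariance matrix of $\sqrt nM_n$ converge. Suppose also that $n^{-1}\sum_iz_iz_i^\top$ and $n^{-1}\sum_iz_i\mathbb E\mathbf r_i^\top$ have limits of full column rank. Let $\hat\theta$ be the two-stage least squares estimator, and let $\theta_n$ be its value at $\mathbb EM_n$. Then $\sqrt n(\hat\theta-\theta_n)$ converges in distribution to a centered normal vector.*

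*Proof.* Apply Theorem 2b to each linear combination of the entries of $nM_n$, or Chebyshev's inequality if the limiting variance is zero. Then apply the delta method. ∎

### 3.2 Random Networks

Assumption 3 is immediate on a vertex-transitive network with identically distributed types, since the entries of $\mathbb Ev^{(t)}$ are then equal. The next result requires no symmetry.

A *switch* replaces two links $ij$ and $i'j'$, on four distinct individuals, by two previously absent links $ij'$ and $i'j$.

**Assumption 4** (Network Formation). The network is the union of a fixed layer $A^0$ and a random layer $A^1$, which may be directed or undirected. For some constant $R$:

**a.** Every ball of radius $u$ in $A^0$ has at most $R(1+u)^R$ members.

**b.** $A^1$ has at least $n/R$ links, and a switch changes its probability by a factor of at most $R$.

**c.** $A^1$ is independent of $e$, and $\psi_i$ depends on the network only through $N_i$.

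The fixed layer may be empty, or may describe households, small groups, or geographic neighbors. Part b holds for a uniform draw given a degree sequence with enough links. It also holds for independent links whose odds are within a constant factor of $1/n$, conditional on such a degree sequence. The odds may depend arbitrarily on covariates within these bounds.

**Theorem 3.** *Suppose that Assumptions 1 and 4 hold, and that Assumption 2 holds for every realization of the network. For each $\eta\in(0,1)$, with probability at least $1-\eta$ over the network, Assumption 3 holds with $\lambda=(1+\bar\beta)/2$ and $K=C/\sqrt\eta$.*

*Proof.* See Appendix A.5.

On these networks, Theorem 2 and Corollary 1 apply throughout the range $\bar\beta<1$, with coefficients of either sign, even though neighborhoods may grow exponentially.

### 3.3 Comparison of Peer Norms

I now ask when the network and the placement of covariates can be left unrestricted. A *peer norm* is a probability vector $w=(w_1,\dots,w_D)$. With total effect $s\in(0,1)$, it gives the coefficients $\beta_{k,D}=sw_k$. A *regular sequence* is a sequence of $D$-regular undirected networks with $n\to\infty$ and types $\alpha_i=x_i+e_i$, where the numbers $x_i$ are bounded uniformly along the sequence.

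**Theorem 4.** *Let $D\ge3$ and $\rho=2\log(1/\bar\beta)/\log(D-1)$.*

**a.** *Let Assumptions 1 and 2 hold on an undirected network. If $\bar\beta<1/\sqrt{D-1}$, Assumption 3 holds with $K=\sqrt3$ and $\lambda=\bar\beta\sqrt{D-1}$. If $\bar\beta>1/\sqrt{D-1}$, then $\rho<1$ and $\operatorname{Var}(\bar y)\le Cn^{-\rho}$.*

**b.** *Let $w$ put all its weight on one rank $k$ with $1<k<D$, and let $s=\bar\beta$. For every $\epsilon>0$, some regular sequence has $\operatorname{Var}(\bar y)\ge n^{-\rho-\epsilon}$.*

*Proof.* See Appendix A.6.

For the median of five friends, the threshold is one half.

**Theorem 5.** *Let $D\ge3$ and let $w$ be a peer norm.*

**a.** *Suppose that $w$ is the mean, the minimum, or the maximum. Under Assumption 2, for every $s\in(0,1)$, Assumption 3 holds on every $D$-regular undirected network, with $\lambda=s$ and $K$ depending only on $(D,L,s)$.*

**b.** *Suppose that $w$ is any other norm. For every $\epsilon>0$ there is $s_0<1$ such that, for each $s\in(s_0,1)$, some regular sequence has $\operatorname{Var}(\bar y)\ge n^{-\epsilon}$.*

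*Proof.* See Appendix A.7.

Under the mean, influence is reciprocal. Under the minimum or the maximum, long chains of influence require long monotone runs of outcomes, which are very unlikely. Under any other norm, a repeating pattern of covariates can give influence a direction, even though all links are mutual and everyone has the same degree. One individual's expected influence can then be of order $n^{1-\epsilon/2}$ or more.

## 4 Conclusion

In a large network with rank-dependent peer effects, the rate at which shocks average out is governed by expected influence. For the random networks studied here, the contraction condition is enough for normal approximation. Across all regular undirected networks and bounded covariates, only three norms offer that guarantee.

The results use bounded degrees and independent, continuous, light-tailed shocks. The counterexamples place covariates deliberately, so they do not show that any particular dataset has slow averaging. I have not settled the boundary case $\bar\beta=1/\sqrt{D-1}$ or constructed a variance estimator.

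## References

Acemoglu, D., V. Carvalho, A. Ozdaglar, and A. Tahbaz-Salehi (2012): "The Network Origins of Aggregate Fluctuations," *Econometrica*, 80.

Aizenman, M., and C. Newman (1984): "Tree Graph Inequalities and Critical Behavior in Percolation Models," *Journal of Statistical Physics*, 36.

Amini, H., and Z. Wu (2026): "Local Weak Limits for Equilibrium and Risk in Economic Networks," arXiv:2609.27107.

Cerreia-Vioglio, S., R. Corrao, and G. Lanzani (2024): "Dynamic Opinion Aggregation: Long-Run Stability and Disagreement," *Review of Economic Studies*, 91.

Goldreich, O., and D. Ron (2002): "Property Testing in Bounded Degree Graphs," *Algorithmica*, 32.

Golub, B., and M. Jackson (2010): "Naïve Learning in Social Networks and the Wisdom of Crowds," *American Economic Journal: Microeconomics*, 2.

Harmer, G., and D. Abbott (1999): "Parrondo's Paradox," *Statistical Science*, 14.

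Herstad, E., A. Houndetoungan, and M. Shin (2026): "Identification of Heterogeneous Peer Effects," arXiv:2410.14317.

Jenish, N., and I. Prucha (2012): "On Spatial Processes and Asymptotic Inference under Near-Epoch Dependence," *Journal of Econometrics*, 170.

Kojevnikov, D., V. Marmer, and K. Song (2021): "Limit Theorems for Network Dependent Random Variables," *Journal of Econometrics*, 222.

Lee, L.-F. (2004): "Asymptotic Distributions of Quasi-Maximum Likelihood Estimators for Spatial Autoregressive Models," *Econometrica*, 72.

Leung, M. (2022): "Causal Inference under Approximate Neighborhood Interference," *Econometrica*, 90.

Manski, C. (1993): "Identification of Endogenous Social Effects: The Reflection Problem," *Review of Economic Studies*, 60.

Nguyen, H., and K. Onak (2008): "Constant-Time Approximation Algorithms via Local Improvements," *Proceedings of FOCS*.

Nourdin, I., and G. Peccati (2012): *Normal Approximations with Malliavin Calculus*, Cambridge University Press.

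Tao, J., and L.-F. Lee (2014): "A Social Interaction Model with an Extreme Order Statistic," *Econometrics Journal*, 17.

Wang, L., D. Huang, W. Lan, and C.-L. Tsai (2026): "Quantile Social Autoregressive Model," arXiv:2610.00933.

# APPENDIX

## A Proofs

### A.1 Preliminaries

A ball of radius $u$ has at most $(2D)^{u+1}$ members. By (2), $y\mapsto y-\Phi(y)$ is a piecewise linear, bi-Lipschitz bijection. If $f_i$ is the density of $\alpha_i$, then $y$ has density

$$
p(y)=|\det(I-B(y))|\prod_if_i\big(y_i-\Phi_i(y)\big). \tag{3}
$$

Define $y^{(0)}=0$ and $y^{(r+1)}=\Phi(y^{(r)})+\alpha$. Then $y_j^{(r)}$ depends only on the types of those reachable from $j$ in fewer than $r$ links. By (2),

$$
|y_j-y_j^{(r)}|\le\bar\beta^r\max_{l:\operatorname{dist}(j,l)\le r}|y_l|. \tag{4}
$$

**Lemma 1.** *Under Assumptions 1 and 2:*

**a.** *$\Pr(|y_j|>M)\le Ce^{-cM^2}$, and the same bound holds for every $y_j^{(r)}$.*

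**b.** *For a set $J$ of $q$ individuals and a Borel set $E\subset\mathbb R^q$, $\Pr(y_J\in E)\le C^q\operatorname{vol}(E)$.*

**c.** *For $q$ disjoint pairs of individuals, the probability that outcomes differ by at most $h$ within every pair is at most $(Ch)^q$.*

*Proof.* (a) Iterating (2) bounds both $|y_j|$ and $|y_j^{(r)}|$ by $\sum_u\bar\beta^u\max_{\operatorname{dist}(j,l)\le u}|\alpha_l|$. For $M\ge1$, this is at most $CM$ if $|e_l|\le M(1+\operatorname{dist}(j,l))$ for all $l$. That event fails with probability at most $\sum_u2(2D)^ue^{-M^2(1+u)^2/2}\le Ce^{-M^2/2}$.

(b) Fix the types outside $J$. Compare two values of $\alpha_J$, and let $\Delta$ be the difference between their equilibria. By (2), $|\Delta_l|\le\bar\beta\|\Delta\|_\infty$ for $l\notin J$. Thus $\|\Delta\|_\infty=\|\Delta_J\|_\infty$, and the two type vectors differ by at most $2\|\Delta_J\|_\infty$. So $\alpha_J$ is a 2-Lipschitz function of $y_J$ in the supremum norm, which expands volume by at most $2^q$. Each $f_i$ is at most $L$.

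(c) Let $J$ contain one member of each pair, and compare two values of $\alpha_J$ that produce the event. The pair in which $\|\Delta\|_\infty$ is attained gives $(1-\bar\beta)\|\Delta\|_\infty\le2h$. All such values of $\alpha_J$ therefore lie in a cube of side $4h/(1-\bar\beta)$. ∎

I also use three standard Gaussian facts. Let $F$ and $G$ be locally Lipschitz functions of $e$ with square-integrable gradients. Let $e'$ be an independent copy of $e$, and put $e^a=ae+\sqrt{1-a^2}\,e'$. Then

$$
\|\mathbb E\nabla F\|^2\le\operatorname{Var}(F)\le\mathbb E\|\nabla F\|^2, \tag{5}
$$

$$
\operatorname{Cov}(F,G)=\int_0^1\mathbb E[\nabla F(e)^\top\nabla G(e^a)]\,da, \tag{6}
$$

$$
d_W\Big(\frac{F-\mathbb EF}{\sqrt{\operatorname{Var}F}},N(0,1)\Big)\le\frac{\mathbb E|\Gamma-\mathbb E\Gamma|}{\operatorname{Var}F},\qquad\Gamma=\int_0^1\nabla F(e)^\top\nabla F(e^a)\,da. \tag{7}
$$

Inequality (7) follows from Theorem 5.1.3 of Nourdin and Peccati (2012), Mehler's formula, and Jensen's inequality.

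### A.2 Proof for Proposition 1

A *path* of length $u$ is a sequence $\pi=(i_0,\dots,i_u)$ with $i_{k+1}\in N_{i_k}$. Repetitions are allowed. Put

$$
V(\pi)=\{i_0,\dots,i_{u-1}\},\qquad W(\pi;z)=\prod_{k<u}|B(z)_{i_k,i_{k+1}}|.
$$

This weight depends only on how $z$ ranks the friends of each member of $V(\pi)$. The paths of length $u$ from a given start have total weight at most $\bar\beta^u$. Those ending at $j$ number at most $D^u$, and their weights at $y$ sum to $v_j^{(u)}\le(D\bar\beta)^u$.

Since $\|\mathbb Ev^{(0)}\|=\sqrt n$, the last bound proves the proposition for $t$ below any fixed $t_0$. Take $t\ge t_0$ and set

$$
r=\lceil\sqrt t\rceil,\qquad h=t\bar\beta^r,\qquad b=\lceil\kappa\sqrt t\rceil .
$$

Here $\kappa$ and then $t_0$ are large constants. In particular, $ht\le1$ and $r+3\le t$.

**Step 1: Paths contain few near ties.** Call an individual *tight* if two of their friends have outcomes within $8h$ of each other. Let $G_i$ be the event that:

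- $|y_j|\le t$ for all $j$ within distance $2t$ of $i$; and
- for every path $\pi$ from $i$ of length at most $t$, $V(\pi)$ has at most $b$ tight members.

Each tight individual supplies a close pair, and each such pair meets at most $2D$ of these pairs, counting itself. More than $b$ tight members therefore supply $\lceil b/(2D)\rceil$ disjoint close pairs. Take a union bound over paths, subsets of their members, and pairs of friends. Lemma 1 gives

$$
\Pr(G_i^c)\le C(2D)^{2t+1}e^{-ct^2}+(2D)^{t+1}(Ch)^{b/(2D)}\le D^{-t}. \tag{8}
$$

The last inequality holds because $Ch\le\bar\beta^{\sqrt t/2}$ for large $t$, so that $(Ch)^{b/(2D)}\le\bar\beta^{\kappa t/(4D)}$.

**Step 2: A local upper bound on path weights.** Call an individual *unsettled* if two of their friends have values of $y^{(r)}$ within $2h$ of each other. Let $\pi$ have length $u\le t$. Set $\overline W(\pi)=0$ if $V(\pi)$ has more than $b$ unsettled members. Otherwise, let $\overline W(\pi)$ be the maximum of $W(\pi;z)$ over vectors $z$ without ties such that $|z_j-y_j^{(r)}|\le h$ for all friends $j$ of members of $V(\pi)$.

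The variable $\overline W(\pi)$ depends only on the shocks within distance $r$ of $V(\pi)$. On $G_{i_0}$, (4) shows that $z=y$ is admissible and that every unsettled member of $V(\pi)$ is tight. Hence

$$
W(\pi;y)\le\overline W(\pi)\quad\text{on }G_{i_0}. \tag{9}
$$

**Step 3: The bound loses little in expectation.** Suppose that $G_{i_0}$ holds, and let $z$ attain $\overline W(\pi)$. Then $|z_j-y_j|\le2h$ for all friends $j$ of members of $V(\pi)$. Let $U$ be the set of friends of the tight members of $V(\pi)$, so that $|U|\le Db$. Permute the coordinates of $y$ within $U$ to put them in the same order as those of $z$, and call the result $y^\tau$.

Order statistics are 1-Lipschitz, so $|y_j^\tau-z_j|\le2h$ on $U$, and hence $\|y^\tau-y\|_\infty\le4h$. Tight members rank their friends in the same way under $y^\tau$ and $z$ by construction. The other members do so because their gaps under $y$ exceed $8h$. Thus $\overline W(\pi)=W(\pi;y^\tau)$.

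Next compare (3) at $y$ and $y^\tau$. At most $D(D+1)b$ of the implied types change. Each is at most $2t$ in absolute value and changes by at most $8h$. Since $f_j(\psi_j(e_j))$ is the normal density at $e_j$ divided by $\psi_j'(e_j)$, each affected factor changes by a ratio of at most $L^2e^{Cht}\le C$.

At most $D^2b$ rows of $B$ change. If $B$ and $B'$ have absolute row sums at most $\bar\beta$ and differ only in row $i$, then

$$
\left|\frac{\det(I-B')}{\det(I-B)}\right|=\big|1-[(B'-B)(I-B)^{-1}]_{ii}\big|\le1+\frac2{1-\bar\beta}.
$$

Changing one row at a time, I obtain $p(y)\le C^bp(y^\tau)$.

Given $\pi$, the permutation $\tau$ belongs to a nonrandom family of size at most $(t+1)^b(Db)!$. Coordinate permutations preserve Lebesgue measure. Summing over the family, integrating, and using (8) gives

$$
\mathbb E\overline W(\pi)\le\Theta\,\mathbb EW(\pi;y)+\bar\beta^uD^{-t},\qquad\Theta=C^b(t+1)^b(Db)!\le e^{C\sqrt t\log t}.
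$$

Let $\mu_j^{(u)}$ be the sum of $\mathbb E\overline W(\pi)$ over paths of length $u$ that end at $j$. Then

$$
\|\mu^{(u)}\|\le\Theta\|\mathbb Ev^{(u)}\|+\bar\beta^u\sqrt n. \tag{10}
$$

**Step 4: Cutting two paths where they first come close.** This step is in the spirit of the tree-graph inequalities of Aizenman and Newman (1984). The quantity $\|v^{(t)}\|^2$ is the sum of $W(\pi;y)W(\pi';y)$ over ordered pairs of paths of length $t$ with a common endpoint. By (8), the pairs for which $G_{i_0}$ or $G_{i_0'}$ fails contribute an expectation of at most

$$
2nD^{-t}\,\bar\beta^t(D\bar\beta)^t=2n\bar\beta^{2t}. \tag{11}
$$

For any other pair, let $u$ be the first index at which $i_u$ is within distance $2r$ of $\pi'$. Let $u'$ be the first index with $\operatorname{dist}(i_u,i'_{u'})\le2r$. Cut the paths at $u$ and $u'$. All continuations of the two prefixes have total weight at most $\bar\beta^{2t-u-u'}$.

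Bound the weights of the prefixes by (9). Their sets $V(\cdot)$ are more than $2r$ apart, so the two variables $\overline W$ are independent. These pairs therefore contribute an expectation of at most

$$
\sum_{u,u'\le t}\bar\beta^{2t-u-u'}\sum_{j,l:\operatorname{dist}(j,l)\le2r}\mu_j^{(u)}\mu_l^{(u')}\le(2D)^{2r+1}\Big(\sum_{u\le t}\bar\beta^{t-u}\|\mu^{(u)}\|\Big)^2 .
$$

Combining this with (10), (11), and $\|\mathbb Ev^{(0)}\|=\sqrt n$ proves the proposition. ∎

### A.3 Proof for Theorem 1

The derivative of $\sum_iy_i$ with respect to $e_j$ is at most $Lv_j$ in absolute value. With nonnegative coefficients, it is at least $v_j/L$. The lower bound follows from (5).

For the upper bound, let $T=\lceil\log n/\log(1/\bar\beta)\rceil$. Then $\sum_{t>T}\|v^{(t)}\|\le\sum_{t>T}n\bar\beta^t\le C$. For $t\le T$, apply Proposition 1 with $\|\mathbb Ev^{(u)}\|\le\|\mathbb Ev\|$. This gives

$$
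(\mathbb E\|v\|^2)^{1/2}\le C+(T+1)e^{C\sqrt T\log(T+2)}\|\mathbb Ev\|.
$$

Since $\|\mathbb Ev\|\ge1$, the result follows from (5). ∎

### A.4 Proof for Theorem 2

Regard $S$ as a function of $y$, and put $\zeta_l(y)=\partial S/\partial y_l$ and $\bar\zeta_l=\sum_i|\partial g_i/\partial y_l|$. We have $\bar\zeta_l\le C(1+\max_{\operatorname{dist}(j,l)\le2}|y_j|)$, so $\bar\zeta_l$ has the tail bound of Lemma 1a. Almost surely,

$$
\frac{\partial S}{\partial e_j}=\psi_j'(e_j)\sum_{t\ge0}\sum_l\zeta_l(y)\,[B(y)^t]_{lj}. \tag{12}
$$

The $t$-th term is bounded in absolute value by the $j$-th entry of $\xi^{(t)}=L(|B(y)|^t)^\top\bar\zeta$. Split the entries of $\bar\zeta$ according to whether they exceed $t+1$. The operator norm of $|B|$ is at most $\sqrt D$. Proposition 1 and Assumption 3 then give

$$
(\mathbb E\|\xi^{(t)}\|^2)^{1/2}\le L(t+1)(\mathbb E\|v^{(t)}\|^2)^{1/2}+CD^{t/2}e^{-ct^2}\sqrt n\le Ce^{-ct}\sqrt n. \tag{13}
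$$

**Part a.** Apply (6) to $g_i$ and $g_{i'}$, and take absolute values term by term. If $\operatorname{dist}(i,i')\ge T$, every $j$ is at distance at least $T/2$ from one of them. The corresponding derivative with respect to $e_j$ involves only powers $t\ge T/2-1$. By Cauchy–Schwarz, the sum over such pairs is at most

$$
2\Big(\sum_{t\ge T/2-1}(\mathbb E\|\xi^{(t)}\|^2)^{1/2}\Big)\Big(\sum_{t\ge0}(\mathbb E\|\xi^{(t)}\|^2)^{1/2}\Big)\le Cne^{-cT}.
$$

**Part b.** For $T\ge1$, let $F_j(z)$ be the right side of (12), truncated at $t=T$ and with $z$ in place of $y$. Apart from $e_j$, it depends only on the coordinates of $z$ in the ball of radius $T+2$ around $j$. It is bounded by $C^T(1+\max_l|z_l|)$, with the maximum over that ball. It is also $C^T$-Lipschitz across vectors that order the ball in the same way.

Take an integer $r\ge1$ and put $h=\bar\beta^{r/2}$. By (4) and Lemma 1, outside an event of probability $C^Th$, we have $|y_l-y_l^{(r)}|\le h$ throughout the ball, and all gaps between outcomes in the ball exceed $2h$. Then $y$ and $y^{(r)}$ order the ball identically. Using Cauchy–Schwarz on the exceptional event,

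$$
\mathbb E|F_j(y)-F_j(y^{(r)})|^2\le C^T\bar\beta^{r/4}.
$$

Let $r$ be a large constant multiple of $T$, and write $\hat F_j(e)=F_j(y^{(r)})$. Together with (13), this gives $\mathbb E\|\nabla_eS-\hat F\|^2\le Cne^{-cT}$.

Each $\hat F_j$ has fourth moment at most $C^T$ and depends only on the shocks within distance $T+r+2$ of $j$. Each term of $\sum_j\hat F_j(e)\hat F_j(e^a)$ is therefore independent of all but $C^T$ others. The sum has variance at most $C^Tn$, uniformly in $a$. Replacing both gradients in (7) by $\hat F$, I obtain

$$
\mathbb E|\Gamma-\mathbb E\Gamma|\le Cne^{-cT}+C^T\sqrt n .
$$

Take $T$ to be a small multiple of $\log n$, rounded up, and apply (7). ∎

### A.5 Proof for Theorem 3

Expectations here include the network. It suffices to show that

$$
\mathbb E\|v^{(t)}\|^2\le e^{C\sqrt t}\,\bar\beta^{2t}n. \tag{14}
$$

Indeed, Jensen's inequality then bounds the mean of $\sum_t\lambda^{-2t}\|\mathbb E[v^{(t)}\mid A^1]\|^2$ by $Cn$, and Markov's inequality finishes the proof. Bounded $t$ is trivial, so I use the notation of Appendix A.2.

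**Step 1: A walk that needs only local information.** On its first visit to an individual $i$, the walk fixes a ranking of $i$'s friends. The ranking is uniformly random if $i$ is unsettled, and is given by $y^{(r)}$ otherwise. At every visit to $i$, the walk moves to the friend of rank $k$ with probability $|\beta_{k,d_i}|/\bar\beta$, and stops with the remaining probability.

Let $Q(\pi)$ be the probability that the walk from $i_0$ follows a path $\pi$ of length $t$, given the network and the shocks. If $\overline W(\pi)>0$, its maximizing rankings are drawn with probability at least $(D!)^{-b}$. Hence $\overline W(\pi)\le(D!)^b\bar\beta^tQ(\pi)$. By (9) and (11),

$$
\mathbb E\|v^{(t)}\|^2\le2n\bar\beta^{2t}+(D!)^{2b}\bar\beta^{2t}n^2P. \tag{15}
$$

Here $P$ is the probability that two such walks, with independent uniform starts and independent internal randomness, reach the same individual at step $t$. Given $e$, each walk can be run by reading at most $q=tD^{r+1}$ friend lists, each belonging to someone it has already discovered.

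**Step 2: New random links are spread out.** Condition on the lists in $A^1$ of a set $X$ with $|X|\le cn$. Let $i\notin X$, and in the undirected case also let $j\notin X$. I claim that $ij$ is a link of $A^1$ with conditional probability at most $C/n$.

For small $c$ and large $n$, every realization containing $ij$ has at least $n/(2R)$ links $i'j'$ whose ends are outside $X$ and at distance at least two from $\{i,j\}$. Switching $ij$ with any of them preserves the conditioning. Each resulting network arises in at most $D^2$ ways. Assumption 4b therefore bounds the probability by $2R^2D^2/n$. Small $n$ is absorbed in $C$.

**Step 3: The walks rarely meet.** This is a birthday argument, as in Goldreich and Ron (2002). I show that $P\le Cq^{R+2}/n$, which is trivial unless $2q\le cn$. Condition on $e$ and on the internal randomness, and run the first walk. Let $Z$ consist of its start and everyone on the lists it reads. Let $Z^+$ consist of everyone within distance $q$ of $Z$ in $A^0$. Then $|Z^+|\le Cq^{R+1}$.

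The second walk reads at most $q$ lists. It can discover a member of $Z$ only if it starts in $Z^+$, or first discovers some member of $Z^+$ through a random link. The former has probability $|Z^+|/n$.

Until either event occurs, every list it reads belongs to some $i\notin Z$. In the undirected case, such an $i$ has no random link to anyone whose list the first walk read. Step 2 applies to all other undiscovered members of $Z^+$. Each reading thus triggers the second event with probability at most $C|Z^+|/n$. This proves the bound on $P$, and (14) follows from (15). ∎

### A.6 Proof for Theorem 4

**Part a.** A ball of radius $t$ in an undirected network has at most $3(D-1)^t$ members, and each entry of $|B|^t$ is at most $\bar\beta^t$. Therefore

$$
\|v^{(t)}\|^2\le\|v^{(t)}\|_1\|v^{(t)}\|_\infty\le n\bar\beta^{2t}\min\{3(D-1)^t,n\}.
$$

This proves the first claim. Above the threshold, summing over $t$ gives $\|v\|\le Cn^{1-\rho/2}$, and (5) applies.

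**A device for lower bounds.** A *blueprint* is a finite undirected graph with degrees at most $D$, in which each vertex has a real *level* and is either active or inactive. Active vertices have degree $D$. Each inactive vertex is adjacent to an active one, and one inactive vertex $o$ is the target. The *level walk* moves from an active vertex to the neighbor with the $k$-th lowest level with probability $w_k$. It stops at inactive vertices.

Ties are broken by a coloring with $D^2+1$ colors in which vertices with a common neighbor have different colors. If there are at most $M$ levels, I may therefore replace them by integers in $[1,M(D^2+1)]$ that are distinct within every neighborhood.

**Lemma 2.** *Suppose that a blueprint has $n_0$ vertices and at most $M$ levels. Suppose that, from every active vertex, the level walk reaches $o$ in expected time at most $H$. Let $0<z<s<1$. Then there is a $D$-regular undirected network with $n_0\le n\le2^Dn_0$, and there are types $x_i+e_i$ with $|x_i|\le C$, such that $\operatorname{Var}(\bar y)\ge cz^{2H}$. The constants depend only on $(D,M,s,z)$.*

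*Proof.* Take two copies of the graph and link each vertex of degree below $D$ to its twin. At most $D$ repetitions give a regular graph, in which the original active vertices have no new neighbors. Give the new vertices level zero. Let $y^*$ be $\Lambda$ times the vector of integer levels, and set $x=y^*-\Phi(y^*)$.

Take a path $\pi$ of length $u$ with all of $V(\pi)$ active. Consider the event that $|e_j|\le M'(1+\operatorname{dist}(j,V(\pi)))$ for all $j$. For a large constant $M'$, its probability is at least

$$
\prod_{k\ge0}\big(1-2e^{-M'^2(1+k)^2/2}\big)^{uD^k}\ge(z/s)^u .
$$

On this event, iterating (2) gives $|y_j-y_j^*|\le M'\sum_ks^k(k+2)$ for every friend $j$ of a member of $V(\pi)$. Choose $\Lambda$ larger than twice this bound. All rankings along $\pi$ then agree with the levels. Thus $\mathbb EW(\pi;y)$ is at least $z^u$ times the probability that the level walk follows $\pi$.

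At least $n_0/(D+1)$ vertices are active. Summing over the paths from them to $o$, and using Jensen's inequality, gives $\mathbb Ev_o\ge n_0z^H/(D+1)$. Now apply the lower bound of Theorem 1. ∎

**Part b.** Fix an even integer $M\ge6$. Grow a tree from the root $o$, which has one active child. Both have level zero. Each active vertex has $k-1$ *low* children and $D-k$ *high* children. If its parent has level $\ell$, its low children get level $\min(\ell-1,0)$ and its high children get level $\max(\ell+1,0)$. The parent then has rank $k$, so the walk always moves to the parent.

Inactive vertices other than $o$ have no children. A child is active unless one of the following holds:

- its depth exceeds $H$;
- it is high, and its depth is 2 or 3 modulo $M$;
- it is low, and its depth is 4 or 5 modulo $M$.

Along alternate generations, any $M/2$ consecutive active vertices of depth at least two include both a low and a high one. All levels therefore lie in $[-M,M]$.

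The number of active vertices per generation never falls before depth $H$, and it is multiplied by $D-1$ in all but four of every $M$ generations. Hence $n_0\ge c(D-1)^{(1-4/M)H}$. Lemma 2 gives

$$
\operatorname{Var}(\bar y)\ge c\,n^{-2\log(1/z)/[(1-4/M)\log(D-1)]}.
$$

Take $M$ large and $z$ close to $s$, and then let $H\to\infty$. ∎

### A.7 Proof for Theorem 5

**Part a.** Under the mean, every column of $B$ sums to $s$, so $v^{(t)}=s^t\mathbf 1$.

Under the maximum, let $\sigma(i)$ be the highest friend of $i$. Then $v_j^{(t)}$ is at most $s^t$ times the number of individuals whose orbit under $\sigma$ reaches $j$. Up to its first arrival at $j$, an orbit $(i_0,\dots,i_u)$ has no repetitions. Since links are mutual, $y_{i_0}<y_{i_2}<y_{i_4}<\cdots$.

Such runs have superexponentially small probability, an observation used for independent ranks by Nguyen and Onak (2008). Here the run has $q=\lfloor u/2\rfloor+1$ terms. Apply Lemma 1a with $M=q^{2/3}$, and Lemma 1b to the increasing vectors in $[-M,M]^q$. A given path of length $u$ is such an orbit with probability at most

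$$
p_u=Cqe^{-cq^{4/3}}+(Cq^{2/3})^q/q! .
$$

Thus $\mathbb Ev_j^{(t)}\le s^t\sum_uD^up_u\le Cs^t$. The minimum is symmetric.

**Part b.** If $w$ is concentrated on one interior rank, use Theorem 4b, since $\rho\to0$ as $s\to1$.

In the remaining cases I construct, for each $H$, a blueprint with at least $2^H$ vertices, a bounded number of levels, and expected hitting times at most $C_0H$. The bounds depend only on $w$. Lemma 2 then gives $\operatorname{Var}(\bar y)\ge cn^{-2C_0\log_2(1/z)}$, and it suffices to take $z=s_0$ close to one. Let $w_*$ be the smallest positive weight.

**Case 1:** *Exactly $q$ weights are positive, with $2\le q<D$.* Fix a rank $k_0$ of weight zero. Let $q_0$ be the number of positive-weight ranks below it.

Take a $q$-regular circulant graph on $2q+6$ vertices that contains a Hamilton cycle, and delete one edge of that cycle. The result is connected; call it a *chamber*. The two ends of the deleted edge are its *exits*. Choose four *entries* that are neither exits nor adjacent to exits.

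Arrange copies of the chamber in a complete binary tree of depth $H$. Match the four exits of each pair of sibling chambers to the four entries of their parent. Link the exits of the root chamber to $o$. All chamber vertices are active.

Give the non-exit vertices distinct integer levels, the same in every chamber, and give $o$ level $1/2$. The two exits of a chamber get bounded levels with fractional parts $1/3$ and $2/3$. For an exit linked to an entry, choose its level to exceed exactly $q_0$ of the levels of that entry's chamber neighbors. These neighbors are not exits, so the choices do not interfere with one another.

Each chamber vertex has $q$ *designated* neighbors: those in its own chamber and, for an exit, the vertex to which it leads. Their levels are distinct. Attach inactive leaves to bring each degree up to $D$. Choose their levels so that the designated neighbors occupy exactly the positive-weight ranks. At an entry, the incoming exit takes rank $k_0$. The number of levels is bounded independently of $H$.

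The walk uses only designated links. From any vertex, it passes to the parent chamber, or to $o$, within $2q+6$ steps with probability at least $w_*^{2q+6}$. It never returns. The expected time to reach $o$ is therefore $O(H)$.

**Case 2:** *All weights are positive, and $w_k>w_{k'}$ for some $k,k'$.* The construction is a sawtooth ratchet of the kind behind Parrondo's games (Harmer and Abbott, 1999). Assume $k>k'$; otherwise reverse the signs of the levels below. Choose $\ell\ge3$ with $(w_k/w_{k'})^{\ell-2}w_*^2>1$.

Build a tree of depth $H\ell$ whose root $o$ has two children. Every other nonleaf vertex has $D-1$ children if its depth is divisible by $\ell$, and one child otherwise. Link each leaf to its mirror image in the other branch of the root. Call this graph the *skeleton*, and give depth $u$ the level $-(u\bmod\ell)$.

To each nonroot skeleton vertex of degree two, attach its own copy of the following gadget. Start from the complete graph on $D+2$ vertices. Delete the edges of two disjoint paths, each with at least two vertices, that together cover all vertices. Link the $D-2$ interior vertices of these paths to the skeleton vertex. The gadget is connected, since its internal degrees are at least $D-1$ and $2D>D+2$. Every vertex except $o$ now has degree $D$ and is declared active.

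When $1\le u\bmod\ell\le\ell-2$, the parent of a skeleton vertex at depth $u$ has a higher level than its child. Choose the levels of its gadget neighbors so that the parent has rank $k$ and the child has rank $k'$. Set all remaining gadget levels to zero.

Put $\omega_u=w_k/w_{k'}$ at these depths, and $\omega_u=w_*$ at the others. At depth $u$, the walk moves toward the root with probability at least $w_*$. This probability is also at least $\omega_u$ times the probability of moving one step deeper.

By the choice of $\ell$, there is $\vartheta\in(0,1)$ with $\prod_{u=1}^{\ell}(\vartheta\omega_u)=1$. Define $a_1=1$ and $a_{u+1}=\vartheta\omega_ua_u$. This sequence is positive and periodic. Assign the potential $a_1+\dots+a_u$ to the skeleton vertices at depth $u$ and to their gadgets.

Each step from a nonroot skeleton vertex lowers the potential by at least $(1-\vartheta)w_*\min_ua_u$ in expectation. Steps from gadget vertices leave it unchanged. The potential is nonnegative and $O(H)$, so the expected number of steps from skeleton vertices before reaching $o$ is $O(H)$. Each visit to a gadget has bounded expected length, because all weights are positive. The expected time to reach $o$ is therefore $O(H)$. ∎
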